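# A Converse to the Convergence of Eigenspaces in Kernel Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenspaces of Kernel-PCA converge when the distribution of the data does. This paper studies the opposite implication. We show that a single leading eigenspace, given without its eigenvalues or a preferred basis, usually determines the whole distribution. For Sobolev kernels on a $d$-dimensional domain, such as the Laplace and Matérn kernels, we prove that the perturbation bound of Zwald and Blanchard can be reversed. The reverse bound needs no eigenvalue gap. It depends on the dimension $D$ of the eigenspace through a factor $D^{1/d-1/2}$, whose exponent is optimal, so it is uniform in $D$ as soon as $d\ge 2$. We deduce a lower bound of order $\min\{1,D/\sqrt n\}$ on the error of Kernel-PCA, and a local minimax bound of the same order for arbitrary estimators.

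## 1 Introduction.

Kernel Principal Component Analysis (KPCA) [12] summarizes a distribution $P$ by a $D$-dimensional space of functions, namely the span $S_D$ of the leading eigenvectors of a covariance operator $C$. In practice one computes the corresponding space $\widehat S_D$ for the empirical operator $C_n$. Zwald and Blanchard [21] proved that the orthogonal projectors on these spaces satisfy, in Hilbert-Schmidt norm,

$$\|P_{S_D}-P_{\widehat S_D}\|\le \frac{\|C_n-C\|}{\delta_D},\qquad \delta_D=\tfrac12(\lambda_D-\lambda_{D+1}),\tag{1}$$

whenever the right-hand side is less than $1/2$. They stressed that $D$ enters only through the gap $\delta_D$.

Inequality (1) looks wasteful. Its right-hand side measures the error on infinitely many eigenvalues and eigenvectors, and its left-hand side concerns one finite-dimensional space. We therefore ask whether KPCA can get an eigenspace right while getting the distribution wrong. Linear PCA certainly can, since a small perturbation commuting with $C$ does not move $S_D$. In KPCA, however, the perturbation has to come from a measure on the input space, and this turns out to be a severe restriction.

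Later work has mostly sharpened the upper bound, by removing the smallness condition [20] or by using relative gaps and higher-order expansions [9, 15]. Information from below comes from limit theorems and normal approximations [3, 11], which concern random samples and require a gap. It also comes from minimax bounds for Gaussian vectors [18], where the covariance can be rotated freely, as it cannot be with a fixed kernel. We know of no deterministic converse to (1).

Several identifiability results are related to our question. The kernel mean embedding of a characteristic kernel determines the distribution [14]. Parameters of Gaussian mixtures can be estimated from leading kernel eigenfunctions [13], and the coefficients of a scalar diffusion can be recovered from one eigenpair and the invariant density [7]. The closest in spirit is the Hohenberg-Kohn theorem [8], by which a quantum ground state determines its potential. Our qualitative result is an analogue of it. The inverse problem is ill-posed in that setting [5], whereas we obtain Lipschitz stability in the norms of (1).

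This paper contributes

- a proof that convergence of one $D$-eigenspace forces convergence of the distribution;
- a reverse of (1) for Sobolev kernels, with no gap condition and with the optimal dependence on $D$;
- non-asymptotic lower bounds for estimating $S_D$ with a fixed kernel.

Section 2 fixes the notation and derives the qualitative converse from a commutator identity. Section 3 gives the quantitative converse and its statistical consequences, and Section 4 discusses their scope. The proofs are collected in the appendix.

## 2 First result.

**Notation.** Let $\mathcal X$ be a compact metric space and $k$ a continuous kernel on it, with reproducing kernel Hilbert space $\mathcal H$. Put $M=\sup_x k(x,x)$. We write $Q(f)=\int f\,dQ$. The covariance operator $C_Q$ of a measure $Q$ is defined by $\langle C_Qf,g\rangle_{\mathcal H}=Q(fg)$. For operators, $\|\cdot\|$ is the Hilbert-Schmidt norm.

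A *$D$-eigenspace of $Q$* is the span of $D$ orthonormal eigenvectors of $C_Q$ belonging to its $D$ largest eigenvalues. Ties may be broken arbitrarily. The reference distribution is $P$, and $C=C_P$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ with orthonormal eigenvectors $\phi_j$. We assume $\lambda_D>0$ and put

$$S=S_D=\operatorname{span}\{\phi_1,\dots,\phi_D\},\qquad \psi_j=\lambda_j^{-1/2}\phi_j,\qquad \Pi(x,y)=\sum_{j\le D}\psi_j(x)\psi_j(y).$$

The $\psi_j$ are orthonormal in $L^2(P)$.

**A qualitative converse.** The projector $P_S$ is defined from $S$ and the geometry of $\mathcal H$ alone. Nevertheless it is also an integral operator which is reversible with respect to $P$. Another distribution with the same eigenspace would be a second reversing measure for this operator. The following lemma makes this precise.

**Lemma 1** *Let $S'$ be a $D$-eigenspace of a distribution $Q$. Put $T=P_S$, $\Delta=P_S-P_{S'}$ and $\Omega(a,b)=Q(b\,Ta-a\,Tb)$ for $a,b\in\mathcal H$. Then $Tf(x)=\int\Pi(x,y)f(y)P(dy)$, and*

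$$\iint b(x)a(y)\,\Pi(x,y)\,\big[Q(dx)P(dy)-P(dx)Q(dy)\big]=\Omega(a,b)=Q(b\,\Delta a-a\,\Delta b).\tag{2}$$

*If moreover $k\ge\kappa>0$ pointwise, then $\Pi(x,x)\ge(\kappa/M)^2$ for all $x$.*

Recall that $k$ is *universal* if $\mathcal H$ is dense in the continuous functions on $\mathcal X$.

**Theorem 2** *Suppose that $k$ is universal and pointwise positive, and that the support of $P$ is connected. Let $Q_1,Q_2,\dots$ be arbitrary distributions, with $D$-eigenspaces $S^{(1)},S^{(2)},\dots$ If $\|P_S-P_{S^{(i)}}\|\to0$, then $Q_i\to P$ weakly. In particular, $P$ is the only distribution having $S$ as a $D$-eigenspace.*

When $\delta_D>0$, Theorem 2 and (1) show that convergence of the $D$-eigenspace is equivalent to weak convergence. Some condition on the support is needed, because all distributions with the same two-point support have the same 2-eigenspace.

**Remark about a Single Eigenvector:** in [21], the $D$-th eigenvector and the span of the first $D$ eigenvectors obey essentially the same upper bound. They differ for the converse. Let $D\ge2$ and let $\lambda_D$ be simple. Under the assumptions of Theorem 2, $\phi_D$ is orthogonal in $L^2(P)$ to the positive function $\phi_1$, so it vanishes at some point $x_0$. For small $t$, the distribution $(1-t)P+t\delta_{x_0}$ has the same $D$-th eigenvector as $P$. Thus the span determines $P$ and the $D$-th eigenvector does not.

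Theorem 2 rests on compactness. It gives no rate and says nothing about the role of $D$. The next section addresses both points.

## 3 Improved Result.

We work under the following assumption.

**(S)** The set $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior. The kernel is pointwise positive, and $\mathcal H$ is the Sobolev space $H^s(\mathcal X)$ with an equivalent norm, for some $s>d/2$. The distribution $P$ has a Lebesgue density with values in $[1/\beta,\beta]$.

The Laplace kernel and all Matérn kernels qualify [19]. We require neither translation invariance of the kernel nor smoothness of the density. Below, $c$ and $K$ denote positive constants depending only on $\mathcal X$, $k$ and $\beta$.

**Theorem 3** *Assume (S). Let $D\ge1$, and let $Q$ be any distribution on $\mathcal X$ whose support has at least $D$ points. Let $S$ and $S'$ be any $D$-eigenspaces of $P$ and $Q$. Then*

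$$\|P_S-P_{S'}\|\ \ge\ c\,\min\Big\{1,\ D^{\frac12-\frac1d}\,\|C_Q-C\|\Big\}.\tag{3}$$

*More precisely, if $\|P_S-P_{S'}\|\le c$, then for all $g\in\mathcal H$,*

$$|Q(g)-P(g)|\le K D^{\frac1d-\frac12}\,\|P_S-P_{S'}\|\,\Big(\|g\|_{L^2(P)}+D^{-s/d}\|g\|_{\mathcal H}\Big).\tag{4}$$

The exponent has a simple interpretation. Cut $\mathcal X$ into $D$ cells of side about $D^{-1/d}$. If $Q=wP$ with $w$ smooth, each cell contributes to $\|P_S-P_{S'}\|^2$ at least the order of the squared oscillation of $w$ on that cell. These contributions add up to $D^{1-2/d}\int|\nabla w|^2$, and Poincaré's inequality then controls $w-1$.

The difficulty is that, at the scale of a cell, the norm of $\mathcal H$ sees only derivatives of order $s$. The function $\Delta a$ in (2) may be small in $\mathcal H$ and still look like a large polynomial on the cell. A direct estimate of (2) therefore loses a power of $D$. We avoid this loss by giving the test functions vanishing moments with respect to $Q$, and by showing that the cost of this correction is a small fraction of the quantity being estimated.

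Since $Q$ may be discrete, Theorem 3 applies to empirical measures. This leads to our main statement on KPCA.

**Theorem 4** *Assume (S) and let $n\ge D$.*

*(i) If $d\ge2$, then for every sample of $n$ distinct points,*

$$\|P_{S_D}-P_{\widehat S_D}\|\ge c\,\|C_n-C\|.\tag{5}$$

*(ii) For every $d\ge 1$, an i.i.d. sample from $P$ satisfies*

$$\mathbb E\|P_{S_D}-P_{\widehat S_D}\|\ge c\min\{1,D/\sqrt n\}.$$

*(iii) Let $\mathcal N$ be the set of distributions $P'$ with $|dP'/dP-1|\le\frac12\sqrt{D/n}$, and choose a $D$-eigenspace $S_D(P')$ for each. Every estimator $\widetilde S$ based on $n$ i.i.d. observations satisfies*

$$\sup_{P'\in\mathcal N}\mathbb E_{P'}\|P_{S_D(P')}-P_{\widetilde S}\|\ge c\min\{1,D/\sqrt n\}.$$

The constant in (5) depends neither on $D$ nor on any gap. Combining (5) with (1) gives, for $d\ge 2$ and any $D'$ with $\delta_{D'}>0$,

$$\|P_{S_{D'}}-P_{\widehat S_{D'}}\|\le \frac{K}{\delta_{D'}}\,\|P_{S_D}-P_{\widehat S_D}\|$$

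whenever the right-hand side is less than $1/2$. For instance, the error on the first principal component controls the error on every other separated eigenspace, sample by sample.

**Comment about Optimality.** The powers of $D$ in Theorems 3 and 4(ii) cannot be improved under (S). Moreover, the assumptions of Theorem 2 alone do not give a Lipschitz converse.

**Proposition 5** *(i) Let $d\ge 1$, $s>d/2$, and let $P$ be uniform on $[0,1]^d$. Put $Q_t=(1+t(x_1-\frac12))P$. There is a kernel satisfying (S) such that, for all large $J$ and $D=2^{Jd}$,*

$$\lim_{t\to0}\frac{\|P_{S_D}-P_{S_D(Q_t)}\|}{\|C_{Q_t}-C\|}\le KD^{\frac12-\frac1d},\qquad \limsup_{n\to\infty}\sqrt n\;\mathbb E\|P_{S_D}-P_{\widehat S_D}\|\le KD.$$

*(ii) Let $\mathcal X$ and $P$ be as in (S), and let $k(x,y)=e^{-|x-y|^2/2}$. For every $D$ with $\delta_D>0$, the ratio $\|P_{S_D}-P_{S_D(Q)}\|/\|C_Q-C\|$ has infimum zero over the distributions $Q\neq P$ with $|dQ/dP-1|\le\frac12$.*

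## 4 Conclusion and Discussion

For the kernels considered here, a leading eigenspace retains all the information about the distribution. Under (S), for each fixed $D$ with $\delta_D>0$, the eigenspace error and the covariance error are of the same order on every sample. Passing through $\|C_n-C\|$, as [21] does, therefore costs only a factor independent of the sample.

The dimension $D$ is absent from the converse when $d\ge2$, and costs a factor $\sqrt D$ in the worst case when $d=1$. Statistically, however, $D$ is a complexity parameter: whatever the gaps, a small Hilbert-Schmidt error requires $n$ to be at least of order $D^2$. This is compatible with (1), because $\delta_D$ tends to zero.

Our exponents are optimal over the class (S), and a particular kernel or density may allow better ones. We have treated only the uncentered operator. For the Gaussian kernel, Theorem 2 and Proposition 5 show that the inverse map is continuous but not Lipschitz at $P$, and we do not know its exact modulus of continuity.

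## A Appendix: proofs.

**Proof of Lemma 1.** We have $\langle f,\phi_j\rangle_{\mathcal H}=P(f\phi_j)/\lambda_j$. This gives the formula for $T$, and the first equality in (2) follows by Fubini's theorem. The projector $T'=P_{S'}$ commutes with $C_Q$, so $Q(b\,T'a)=Q(a\,T'b)$. Subtracting gives the second equality.

The function $\psi_1$ maximizes $\iint k(x,y)\psi(x)\psi(y)\,P(dx)P(dy)$ on the unit sphere of $L^2(P)$. If $k>0$, it has constant sign almost everywhere, since otherwise $|\psi_1|$ would do better. Take it nonnegative. For all $x$, the number $\lambda_1\psi_1(x)=\int k(x,y)\psi_1(y)P(dy)$ lies between $\kappa P(\psi_1)$ and $MP(\psi_1)$. Hence $\min\psi_1\ge(\kappa/M)\max\psi_1\ge\kappa/M$. $\square$

**Proof of Theorem 2.** By compactness it suffices to show that any weak limit point $Q$ equals $P$. Passing to the limit in (2) and using universality, we find that the signed measure $\Pi\cdot(Q\otimes P-P\otimes Q)$ is zero.

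Integrating $\Pi(x,y)\mathbf 1\{x\notin\operatorname{supp}P\}$ against it gives $\int_{\mathcal X\setminus \operatorname{supp}P}\Pi(x,x)\,Q(dx)=0$. By Lemma 1, $Q$ is therefore carried by $\operatorname{supp}P$.

Each point of $\operatorname{supp}P$ has an open neighborhood $U$ with $\Pi>0$ on $U\times U$. Hence $Q(A)P(U)=P(A)Q(U)$ for all Borel $A\subset U$. So $Q$ has a locally constant density with respect to $P$. By connectedness this density is constant, and it equals 1. $\square$

**Rescaling and standard facts.** We now assume (S). The notation $\lesssim$ hides constants depending only on $\mathcal X,k,\beta$. The eigenvalues $\lambda_j$ are the squared approximation numbers of the embedding $\mathcal H\to L^2(P)$, so $\lambda_j\asymp j^{-2s/d}$ for $j\ge 1$ [4].

Put $N=D^{1/d}$. We dilate $\mathcal X$ by the factor $N$ and transport functions accordingly. We replace $P$ and $Q$ by $D$ times their images, and multiply the squared norm of $\mathcal H$ by $N^{d-2s}$. This multiplies the covariance operators by $N^{2s}$ and divides $\Pi$ by $D$. It leaves $T$, $T'$, $\|\Delta\|$ and the identity (2) unchanged.

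**Lemmas 6–10 are stated in these units.** Thus $P$ and $Q$ have mass $D$, the density of $P$ lies in $[1/\beta,\beta]$, and $\lambda_D\asymp\lambda_{D+1}\asymp1$.

For functions on $\mathcal X$, write $\|f\|_2=\|f\|_{L^2(P)}$ and

$$\|f\|_E=\|f\|_2+\|f\|_{\mathcal H}.$$

For functions on $\mathbb R^d$, write $\|F\|_{H^t}^2=\int(1+|\xi|^2)^t|\widehat F|^2$ and $|F|_t^2=\int|\xi|^{2t}|\widehat F|^2$. Stein's extension operator $\mathcal E$ is bounded on Sobolev spaces of all nonnegative integer orders [16], and hence on those of fractional order by interpolation. After rescaling, this and (S) give

$$\begin{gathered}\|F\|_{\mathcal H}\lesssim|F|_s+N^{-s}|F|_0,\\ |\mathcal Ef|_0\lesssim\|f\|_2,\qquad|\mathcal Ef|_s\lesssim\|f\|_{\mathcal H},\qquad|\mathcal Ef|_1\lesssim\|\nabla f\|_2+N^{-1}\|f\|_2.\end{gathered}\tag{6}$$

In particular $\|F\|_E\lesssim\|F\|_{H^s}$ and $\|\mathcal Ef\|_{H^s}\lesssim\|f\|_E$. The usual properties of $H^s(\mathbb R^d)$ for $s>d/2$ [1] therefore hold uniformly in $N$. With $m=\lceil s\rceil$, they read as follows.

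- **(E1)** $\|f\|_\infty\lesssim\|f\|_E^{1-d/(2s)}\|f\|_{\mathcal H}^{d/(2s)}\le\|f\|_E$. Also $|f(x)-f(y)|\lesssim\|f\|_E|x-y|^\alpha$ for some $\alpha>0$.
- **(E2)** $\|fg\|_E\lesssim\|f\|_E\|g\|_E$, and $\|\zeta g\|_E\lesssim\|\zeta\|_{C^m(\mathbb R^d)}\|g\|_E$. For a fixed smooth $\Phi$ with $\Phi(0)=0$, the bound $\|f\|_E\lesssim1$ implies $\|\Phi\circ f\|_E\lesssim1$.
- **(E3)** For smooth compactly supported $\zeta$ and $t=\pm s$, we have $\int\|\zeta(\cdot-z)F\|_{H^t}^2\,dz\le K_\zeta\|F\|_{H^t}^2$.

To check (E3), apply Plancherel's identity in $z$. The integral becomes a constant times $\iint(1+|\xi|^2)^t|\widehat\zeta(\xi-\eta)|^2|\widehat F(\eta)|^2$, and we use $(1+|\xi|^2)^t\le2^s(1+|\xi-\eta|^2)^s(1+|\eta|^2)^t$.

Fix a smooth $\chi$ with $\mathbf 1_{B(0,1)}\le\chi\le\mathbf 1_{B(0,2)}$, and put $\chi_{z,R}=\chi((\cdot-z)/R)$. For $z\in\mathcal X$ and $0<R\le N$, (6) gives $\|\chi_{z,R}\|_{\mathcal H}\lesssim R^{d/2-s}$. By convexity, $\mathcal X\cap B(z,R)$ contains a ball of radius $\gtrsim R$. We also use Poincaré's inequality on convex sets, whose constant is at most the diameter. Finally, put $T^\perp=I-T$ and $T'^\perp=I-T'$.

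**Lemma 6** *We have $\|Tf\|_E\le\|f\|_E$, $\|T^\perp f\|_E\lesssim\|f\|_{\mathcal H}$ and $\|\Pi(x,\cdot)\|_E\lesssim1$. There are constants $L_0\ge1$ and $r\in(0,\frac14]$ such that, for $x,y\in\mathcal X$:*

*(a) $T\chi_{x,L_0}(x)\ge\frac12$ if $N\ge L_0$;*

*(b) $\Pi(x,y)\asymp1$ if $|x-y|\le6r$.*

**Proof of Lemma 6.** The projector $T$ is orthogonal both in $\mathcal H$ and in $L^2(P)$, and $\|T^\perp f\|_2^2\le\lambda_{D+1}\|f\|_{\mathcal H}^2$. This gives the first two bounds. On $S$ we have $\|f\|_{\mathcal H}^2\le\|f\|_2^2/\lambda_D$, so

$$\Pi(x,x)\lesssim\|\Pi(x,\cdot)\|_E\lesssim\|\Pi(x,\cdot)\|_2=\Pi(x,x)^{1/2}.$$

This gives the third bound, and also $|\Pi|\lesssim1$.

For $L_0\le N$ we have $\|T^\perp\chi_{x,L_0}\|_\infty\lesssim L_0^{d/2-s}$. So (a) holds for a large enough constant $L_0$. By Cauchy-Schwarz, (a) implies $\frac12\le\Pi(x,x)^{1/2}\|\chi_{x,L_0}\|_2$, hence $\Pi(x,x)\gtrsim1$. If $N<L_0$, then $D$ is bounded and the same lower bound follows from Lemma 1. The Hölder bound in (E1) now gives (b) for any small enough constant $r$. $\square$

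The central quantity of the proof is the local size of $\Omega$:

$$\theta(z)=\sup\big\{|\Omega(\chi_{z,1}a,\chi_{z,1}b)|:\ \|a\|_E\le1,\ \|b\|_E\le1\big\},\qquad z\in\mathcal X.$$

It is finite and continuous in $z$. We first show that it controls how far $Q$ is from being locally proportional to $P$. For $z\in\mathcal X$, put

$$a_z=\chi_{z,r},\qquad B_z=\mathcal X\cap B(z,4r),\qquad w(z)=Q(a_z)/P(a_z).$$

Note that $P(a_z)\asymp1$ and that $w$ is smooth.

**Lemma 7** *(a) If $g$ vanishes outside $B_z$, then $|Q(g)-w(z)P(g)|\lesssim\theta(z)\|g\|_E$.*

*(b) $|\nabla w(z)|\lesssim\theta(z)$.*

*(c) If $g$ vanishes outside a set $U$, then*

$$|Q(g)-P(wg)|\lesssim\|g\|_E\Big(\int_{\{z\in\mathcal X:\ \operatorname{dist}(z,U)\le1\}}\theta(z)^2\,dz\Big)^{1/2}.$$

**Proof of Lemma 7.** Let $f=Ta_z$. By Lemma 6, $\|f\|_E\lesssim1$ and $f\asymp1$ on $B_z$. For $y\in B_z$, define

$$g_y=\Pi(\cdot,y)\,a_z/f(y),\qquad v(y)=Q(g_y).$$

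Let $g$ vanish outside $B_z$. Choose a fixed smooth $\Phi$ with $\Phi(0)=0$ and $\Phi(t)=1/t$ above the lower bound for $f$ on $B_z$. Put $b=g\,\Phi(f)$. Then $bf=g$, and $\|b\|_E\lesssim\|g\|_E$ by (E2). By Fubini's theorem, $Q(a_z\,Tb)=P(gv)$. Both $a_z$ and $b$ vanish outside $B(z,1)$, so

$$|Q(g)-P(gv)|=|\Omega(a_z,b)|\lesssim\theta(z)\|g\|_E.\tag{7}$$

Taking $g=g_y$ gives $|v(y)-P(g_yv)|\lesssim\theta(z)$.

We now use Doeblin's contraction argument. The measures $g_yP$ are probability measures on $B_z$. By Lemma 6(b), $g_y\gtrsim a_z$, so they share a common component of mass $c_0\gtrsim1$. The oscillation of $v$ on $B_z$ is finite, and it satisfies

$$\operatorname{osc}v\le(1-c_0)\operatorname{osc}v+K\theta(z).$$

Hence $\operatorname{osc}v\lesssim\theta(z)$, and (7) gives $|Q(g)-v(z)P(g)|\lesssim\theta(z)\|g\|_E$. The choice $g=a_z$ shows that $|w(z)-v(z)|\lesssim\theta(z)$. This proves (a).

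For (b), apply (a) to $g=\partial a_z/\partial z_i$ and note that $\partial_iw(z)=[Q(g)-w(z)P(g)]/P(a_z)$.

For (c), apply (a) to $a_y$ with $y\in\mathcal X$ and $|y-z|\le2r$. This gives $|w(y)-w(z)|\lesssim\theta(z)$. Using (a) again, for any $h\in\mathcal H$,

$$|Q(a_zh)-P(wa_zh)|\lesssim\theta(z)\|a_zh\|_E.$$

The function $A=\int_{\mathcal X}a_z\,dz$ has bounded derivatives on $\mathbb R^d$, and $A\asymp1$ on $\mathcal X$. So $h=g/A$ satisfies $\|h\|_E\lesssim\|g\|_E$ by (E2), and $g=\int_{\mathcal X}a_zh\,dz$. Only points $z$ within distance 1 of $U$ contribute to this integral. Integrate the last display in $z$, and apply Cauchy-Schwarz and then (E3) to $\mathcal Eh$. $\square$

It remains to bound $\theta$ in terms of $\Delta$. We need two facts of a kind familiar from scattered data approximation [19]. Let $\mathcal P$ be the space of polynomials of degree less than $m$. From now on, $K_L$ denotes constants that may also depend on a parameter $L$. The constants $K$ and those hidden in $\lesssim$ do not depend on $L$.

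**Lemma 8** *Let $1\le L\le N$.*

*(a) For every $f\in\mathcal H$ there is a function $e\ge0$ with $\sup e^2+\int e^2\le K_L\|f\|_{\mathcal H}^2$ such that, for each $z\in\mathcal X$, some $p\in\mathcal P$ satisfies $|f-p|\le e(z)$ on $\mathcal X\cap B(z,2L)$.*

*(b) For every $z\in\mathcal X$ and $p\in\mathcal P$ there is a ball $B'\subset\mathcal X\cap B(z,L)$, of radius $\gtrsim L$, on which $|p|\gtrsim\sup_{B(z,2L)}|p|$.*

**Proof of Lemma 8.** Write $\mathcal Ef=F_0+F_1$, where $F_0$ carries the frequencies $|\xi|\le1$ and $F_1$ the others. Let $G$ range over $F_1$ and the partial derivatives of order $m$ of $F_0$. Since $m\ge s$, each satisfies $\|G\|_{H^s}\lesssim|\mathcal Ef|_s\lesssim\|f\|_{\mathcal H}$. Take for $p$ the Taylor polynomial of $F_0$ at $z$. By Taylor's formula and the Sobolev embedding, we may take $e(z)=K_L\sum_G\|\chi_{z,2L}G\|_{H^s}$. Then (a) follows from (E3).

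For (b), start from a ball of radius $\gtrsim L$ in $\mathcal X\cap B(z,L)$, and put $p^*=\sup_{B(z,2L)}|p|$. By scaling and equivalence of norms on $\mathcal P$, we have $|p|\gtrsim p^*$ at some point of the concentric ball of half the radius. For the same reason, $|\nabla p|\lesssim p^*/L$ on $B(z,2L)$. A ball around that point, with radius a small multiple of $L$, has the required property. $\square$

Fix a constant $L_1\ge L_0$ such that the ball $B'$ has radius at least $2L_0$ whenever $L\ge L_1$. The next lemma shows that a measure with nearly the right eigenspace must be evenly spread.

**Lemma 9** *There is a constant $\varepsilon_0>0$ such that, if $N\ge L_1$ and $\|\Delta\|\le\varepsilon_0$, then for all $x\in\mathcal X$,*

$$Q(B(x,1))\lesssim1\qquad\text{and}\qquad Q(B(x,2L_0))\gtrsim1.$$

**Proof of Lemma 9.** Let $\lambda'$ be the $D$-th eigenvalue of $C_Q$. It is positive, because $Q$ has at least $D$ support points and $\mathcal H$ contains all smooth functions.

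Let $b=\chi_{x,L_0}$. By Lemma 6, $Tb(x)\ge\frac12$ and $\|Tb\|_E\lesssim1$. So (E1) gives $\|Tb\|_{\mathcal H}\gtrsim1$. If $\varepsilon_0$ is small, then $\|T'b\|_{\mathcal H}\gtrsim1$ as well. Hence

$$Q(B(x,2L_0))\ge Q(b^2)\ge\lambda'\|T'b\|_{\mathcal H}^2\gtrsim\lambda'.\tag{8}$$

Now let $f\in\mathcal H$ and $z\in\mathcal X$, and apply Lemma 8 with $L=L_1$. For every $y\in B'$,

$$|f(z)|\le e(z)+|p(z)|\lesssim e(z)+|p(y)|\lesssim e(z)+|f(y)|.$$

Square this and average over $y\in B'$ with respect to $Q$. By (8), we get $f(z)^2\lesssim e(z)^2+Q(f^2\mathbf 1_{B(z,L_1)})/\lambda'$. Integrating in $z$ gives

$$\|f\|_2^2\lesssim\|f\|_{\mathcal H}^2+Q(f^2)/\lambda'.$$

On the orthogonal complement of $S'$ we have $Q(f^2)\le\lambda'\|f\|^2_{\mathcal H}$. Therefore $\|T'^\perp f\|_E\lesssim\|f\|_{\mathcal H}$ for all $f$. Since $\Delta=T'^\perp-T^\perp$, it follows that $\|\Delta f\|_E\lesssim\|f\|_{\mathcal H}$. By (E1),

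$$\|\Delta f\|_\infty\lesssim\varepsilon_0^{d/(2s)}\|f\|_{\mathcal H}.$$

Next take $b=\chi_{x,r'}$. Since $|\Pi|\lesssim1$, we can fix a small constant $r'$ such that $\|Tb\|_\infty\le\frac14$. After decreasing $\varepsilon_0$, we also have $\|\Delta b\|_\infty\le\frac14$. Then $T'^\perp b=b-Tb+\Delta b\ge\frac12$ on $\mathcal X\cap B(x,r')$, and so

$$Q(B(x,r'))\le4\,Q\big((T'^\perp b)^2\big)\le4\lambda'\|b\|_{\mathcal H}^2\lesssim\lambda'.\tag{9}$$

The set $\mathcal X$ is covered by $\lesssim D$ balls of radius $r'$ centered in $\mathcal X$. It also contains the centers of $\gtrsim D$ disjoint balls of radius $2L_0$. As $Q$ has mass $D$, (8) and (9) force $\lambda'\asymp1$. They then give the two claims. $\square$

**Lemma 10** *If $\|\Delta\|\le\varepsilon_0$, then $\|\theta\|_2\lesssim\|\Delta\|$.*

**Proof of Lemma 10.** Let $L\ge L_1$ be a constant, to be chosen in Step 4. Suppose first that $N\ge L$.

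*Step 1: localizing $\Delta$.* Put

$$\varepsilon(z)=\sup\{\|\Delta(\chi_{z,2L}f)\|_{\mathcal H}:\|f\|_E\le1\}.$$

Let $(e_i)$ be an orthonormal basis of $\mathcal H$, and define functionals on $H^s(\mathbb R^d)$ by $\ell_i(F)=\langle F,\Delta e_i\rangle_{\mathcal H}$. By (6),

$$\|\ell_i\|_{H^{-s}}\lesssim\|\Delta e_i\|_{\mathcal H},\qquad \varepsilon(z)^2\lesssim\sum_i\|\chi_{z,2L}\ell_i\|^2_{H^{-s}}.$$

Thus (E3) gives

$$\|\varepsilon\|_2\le K_L\|\Delta\|.\tag{10}$$

*Step 2: removing moments.* Fix $z\in\mathcal X$ and put $U=\mathcal X\cap B(z,2L)$. Let $a$ and $b$ vanish outside $B(z,2)$, with $\|a\|_E,\|b\|_E\lesssim1$. For $p\in\mathcal P$, write $p^*=\sup_{B(z,2L)}|p|$. The ball $B'$ of Lemma 8(b) contains $\gtrsim L^d$ disjoint balls of radius $2L_0$. So Lemma 9 gives

$$Q(\chi_{z,L}\,p^2)\gtrsim L^d(p^*)^2,\qquad|Q(ap)|\lesssim p^*.$$

Hence there is a unique $p_a\in\mathcal P$ with $Q(\chi_{z,L}\,p_a\,p)=Q(ap)$ for all $p\in\mathcal P$. Taking $p=p_a$ shows that $p_a^*\lesssim L^{-d}$.

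Put $\tilde a=\chi_{z,L}\,p_a$. Its derivatives of order $j\le m$ are $\lesssim L^{-d-j}$. By (6) and $L\le N$,

$$\|\tilde a\|_{C^m}\lesssim L^{-d},\qquad\|\tilde a\|_2\lesssim L^{-d/2},\qquad\|\tilde a\|_{\mathcal H}\lesssim L^{-d/2-s}.\tag{11}$$

The function $a'=a-\tilde a$ vanishes outside $U$ and is $Q$-orthogonal to $\mathcal P$. It satisfies $\|a'\|_E\lesssim1$ and $Q(|a'|)\lesssim1$. Define $\tilde b$ and $b'$ in the same way.

In $Q(b'\Delta a')$ we may subtract any element of $\mathcal P$ from $\Delta a'$, and similarly in $Q(a'\Delta b')$. So (2) and Lemma 8(a) give

$$|\Omega(a',b')|\le K_L\big(\|\Delta a'\|_{\mathcal H}+\|\Delta b'\|_{\mathcal H}\big)\le K_L\,\varepsilon(z).\tag{12}$$

*Step 3: the cost of the correction.* Put $\Theta=\Theta(z)=\big(\int_{\mathcal X\cap B(z,3L)}\theta^2\big)^{1/2}$. We claim that there is $\gamma>d/2$, depending only on $s$ and $d$, such that

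$$|\Omega(\tilde a,h)|\lesssim L^{-\gamma}\,\Theta\tag{13}$$

whenever $h$ vanishes outside $U$ and $\|h\|_E\lesssim1$.

We have $\Omega(\tilde a,h)=Q(g)$, where $g=\tilde a\,T^\perp h-h\,T^\perp\tilde a$. This function vanishes outside $U$. It satisfies $P(g)=0$, since $T$ is symmetric in $L^2(P)$. By (E2), Lemma 6 and (11), we have $\|g\|_E\lesssim L^{-d}+L^{-d/2-s}\lesssim L^{-d}$.

Let $w_0$ be $w$ minus its Lebesgue average on $U$. Then $P(wg)=P(w_0g)$, so Lemma 7(c) gives

$$|Q(g)|\lesssim L^{-d}\Theta+|P(w_0h\,T^\perp\tilde a)|+|P(w_0\tilde a\,T^\perp h)|.\tag{14}$$

By Lemma 7(b) and Poincaré's inequality, $\|\nabla w_0\|_{L^2(U)}\lesssim\Theta$ and $\|w_0\|_{L^2(U)}\lesssim L\Theta$.

For the second term of (14), we use $\|T^\perp\tilde a\|_2\lesssim L^{-d/2-s}$. If $d\ge2$, we bound $\|w_0h\|_2\lesssim L\Theta\|h\|_\infty$, and the term is $\lesssim L^{1-d/2-s}\Theta$. If $d=1$, we use instead $\sup_U|w_0|\lesssim L^{1/2}\Theta$, and the term is $\lesssim L^{-s}\Theta$.

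For the third term, let $F=\mathcal E(w_0\tilde a)$. By (6) and the bounds on $\tilde a$ and $\nabla\tilde a$,

$$|F|_0\lesssim L^{1-d}\Theta,\qquad|F|_1\lesssim L^{-d}\Theta.$$

Split $F=F_0+F_1$ at frequency 1 as before, and put $\sigma=\min(s,1)$. Then $|F_1|_0\le|F|_1$, and

$$\|F_0\|_{\mathcal H}\lesssim|F|_\sigma+N^{-s}|F|_0\le|F|_0^{1-\sigma}|F|_1^\sigma+L^{-s}|F|_0\lesssim L^{1-d-\sigma}\Theta.$$

By the symmetry of $T$ and Lemma 6,

$$|P(w_0\tilde a\,T^\perp h)|\le|P(F_1\,T^\perp h)|+|P(h\,T^\perp F_0)|\lesssim L^{1-d-\sigma}\Theta.$$

If $d=1$, this proves (13) with $\gamma=\sigma>\frac12$. If $d\ge2$, then $s>1$, and it proves (13) with $\gamma=\min(d,\frac d2+s-1)>\frac d2$.

*Step 4: absorption.* By bilinearity and antisymmetry,

$$\Omega(a,b)=\Omega(a',b')+\Omega(\tilde a,b)-\Omega(\tilde b,a').$$

So (12) and (13) give $\theta(z)\le K_L\varepsilon(z)+KL^{-\gamma}\Theta(z)$. By Fubini's theorem, $\|\Theta\|_2\lesssim L^{d/2}\|\theta\|_2$. Together with (10), this yields

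$$\|\theta\|_2\le K_L\|\Delta\|+KL^{d/2-\gamma}\|\theta\|_2.$$

Fix $L$ so that $KL^{d/2-\gamma}\le\frac12$. Since $\|\theta\|_2$ is finite, the lemma follows when $N\ge L$.

If $N<L$, the operator norm of $C_Q$ is at most $MN^{2s}\lesssim1$. Then (2) gives $\theta\lesssim\|\Delta\|$ directly, and $\mathcal X$ has bounded volume. $\square$

**Proof of Theorem 3.** If $\|\Delta\|>\varepsilon_0$, then (3) holds with any $c\le\varepsilon_0$. Suppose that $\|\Delta\|\le\varepsilon_0$, and stay in the rescaled units.

Let $g\in\mathcal H$ and $g_0=g-P(g)/D$. Since $\|1\|_E\lesssim\sqrt D$ and $|P(g)|\le\sqrt D\|g\|_2$, we have $\|g_0\|_E\lesssim\|g\|_E$. Let $\bar w$ be the Lebesgue average of $w$ on $\mathcal X$. As $P(g_0)=0$,

$$Q(g)-P(g)=Q(g_0)=\big[Q(g_0)-P(wg_0)\big]+P\big((w-\bar w)g_0\big).$$

By Lemma 7, Poincaré's inequality on $\mathcal X$ and Lemma 10,

$$|Q(g)-P(g)|\lesssim N\|\theta\|_2\|g\|_E\lesssim N\|\Delta\|\,\|g\|_E.$$

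In the original units, the left-hand side is $D\,|Q(g)-P(g)|$, and $\|g\|_E$ is $\sqrt D\,(\|g\|_{L^2(P)}+N^{-s}\|g\|_{\mathcal H})$. This is (4).

Still in the original units, put $\nu=Q-P$. By (4), $\|\nu\|_{H^{-s}}\lesssim D^{1/d-1/2}\|\Delta\|$. The operator $C_\nu$ represents the form $(f,g)\mapsto\nu(\mathcal Ef\cdot\mathcal Eg)$. Its Hilbert-Schmidt norm is therefore at most a constant times that of the form $(F,G)\mapsto\nu(FG)$ on $H^s(\mathbb R^d)$. With $\rho(\xi)=(1+|\xi|^2)^{-s}$, this gives

$$\|C_\nu\|^2\lesssim\iint|\widehat\nu(\xi+\eta)|^2\rho(\xi)\rho(\eta)\,d\xi\,d\eta=\int|\widehat\nu|^2\,(\rho*\rho)\lesssim\|\nu\|_{H^{-s}}^2.$$

The last step uses $\rho*\rho\lesssim\rho$. This holds because $\rho$ is integrable and one of $|\xi|,|\eta|$ is at least $|\xi+\eta|/2$. Inequality (3) follows. $\square$

**Proof of Theorem 4.** Part (i) follows from (3), since $D^{1/2-1/d}\ge1$ and $\|C_n-C\|\le2M$.

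For (ii) and (iii) we use the rescaled units, with all constants chosen for the density bound $2\beta$. Let $z_1,\dots,z_q$ be a maximal $5r$-separated subset of $\mathcal X$. Then $q\asymp D$, and we may take the constant $r$ small enough that $q\ge8$.

Suppose that $f_i$ vanishes outside $B(z_i,2r)$, with $P(f_i)=0$ and $\|f_i\|_E\lesssim1$. By Lemma 7(a), $|Q(f_i)|\lesssim\theta(z)$ for every $z\in\mathcal X\cap B(z_i,2r)$. These sets are disjoint and have volume $\gtrsim1$. Squaring, integrating and using Lemma 10, we obtain

$$\|\Delta\|\gtrsim\min\Big\{1,\Big(\sum_iQ(f_i)^2\Big)^{1/2}\Big\}.\tag{15}$$

Let $g_i(x)=\chi_{z_i,r/2}(x)(x_1-t_i)$, with $t_i$ chosen so that $P(g_i)=0$. These functions have disjoint supports. They satisfy $|g_i|\le1$, $\|g_i\|_E\lesssim1$ and $P(g_i^2)\asymp1$.

(ii) Let $X_1,\dots,X_n$ be the rescaled sample, so that $Q=\frac Dn\sum_l\delta_{X_l}$. The points are almost surely distinct. The vectors $Y_l=(g_i(X_l))_{i\le q}$ are i.i.d. and centered, with $|Y_l|\le1$ and $\mathbb E|Y_l|^2\asymp1$. Hence $Z=|\sum_lY_l|$ satisfies $\mathbb EZ^2\asymp n$ and $\mathbb EZ^4\lesssim n^2$. By the Paley-Zygmund inequality, $Z\gtrsim\sqrt n$ with probability $\gtrsim1$. Applying (15) with $f_i=g_i$ gives $\|\Delta\|\gtrsim\min\{1,DZ/n\}$, which proves (ii).

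(iii) Let $t=c_1\sqrt{D/n}$ with $c_1\le\frac12$. For $\omega\in\{0,1\}^q$, put $P_\omega=(1+t\sum_i\omega_ig_i)P$. In the original units, these are distributions in $\mathcal N$.

The function $a_{z_i}$ equals 1 on the support of $g_i$ and vanishes on the supports of the other $g_j$. So $P_\omega(a_{z_i})=P(a_{z_i})$ for all $\omega$. Apply (15) to the pair $(P_\omega,P_{\omega'})$, with

$$f_i=g_i-a_{z_i}P_\omega(g_i)/P(a_{z_i}).$$

Here $P_\omega(f_i)=0$ and $P_{\omega'}(f_i)=t(\omega_i'-\omega_i)P(g_i^2)$. If $\omega$ and $\omega'$ differ in at least $q/8$ coordinates, their eigenspaces are therefore at distance $\gtrsim\min\{1,t\sqrt D\}$.

The Varshamov-Gilbert lemma provides at least $2^{q/8}$ nonzero vectors $\omega$ that are separated in this way from each other and from 0 [17, Lemma 2.9]. The Kullback-Leibler divergence from the law of an $n$-sample of $P_\omega$ to that of $P$ is at most $nt^2=c_1^2D$. For a small enough constant $c_1$, this is at most $\frac1{10}\log2^{q/8}$. The standard bound for multiple hypotheses [17, Theorem 2.5] then shows that, under one of these distributions, any estimator errs by at least half the separation with probability $\gtrsim1$. This proves (iii). $\square$

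**Proof of Proposition 5.** We work in the original units. When $\delta_D>0$, first-order perturbation theory [10] gives

$$\|P_S-P_{S'}\|=\Lambda(Q-P)+O(\|C_Q-C\|^2),\qquad\Lambda(\nu)^2=2\sum_{j\le D<l}\frac{\langle C_\nu\phi_j,\phi_l\rangle^2_{\mathcal H}}{(\lambda_j-\lambda_l)^2}.\tag{16}$$

The constant in the remainder may depend on $D$ and $\delta_D$.

(i) Sufficiently regular boundary-corrected wavelets [2], [6, Section 4.3] provide nested spaces $V_j\subset L^2([0,1]^d)$, $j\ge j_0$, with the following properties.

- $V_j$ has dimension $2^{jd}$ and contains the constants.
- $V_j$ has an orthonormal basis of functions whose supports have diameter $\lesssim2^{-j}$.
- $\|f\|^2_{H^s}\asymp\sum_{j\ge j_0}4^{js}\|f_j\|_{L^2}^2$, where $f_{j_0}$ is the projection of $f$ on $V_{j_0}$ and $f_j$ is its projection on $V_j\ominus V_{j-1}$ for $j>j_0$.

Take the reproducing kernel of the norm defined by this sum, and add a constant large enough to make it positive. The addition only increases the eigenvalue of the constant function, and (S) holds. For $D=2^{Jd}$ with $J>j_0$, we have $S_D=V_J$ and $\lambda_{D+1}=4^{-s}\lambda_D$. Hence

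$$\Lambda(\nu)^2\lesssim\sum_{j\le D<l}\frac{\lambda_l}{\lambda_D}\,\nu(\psi_j\psi_l)^2.$$

Let $u=x_1-\frac12$ and $\nu=uP$. The right-hand side is then at most $\sum_{j\le D}\operatorname{dist}_{L^2}(u\psi_j,V_J)^2$. This sum does not depend on the orthonormal basis of $V_J$, so we compute it in the localized basis. On each support, $u$ is within $K2^{-J}$ of a constant. Thus $\Lambda(uP)^2\lesssim D4^{-J}=D^{1-2/d}$. Since $C_{uP}$ is a fixed nonzero operator, (16) gives the first claim.

For the empirical measure $P_n$, the same bound on $\Lambda$ gives

$$n\,\mathbb E\Lambda(P_n-P)^2\lesssim\sup_x\Pi(x,x)\sum_{l>D}\frac{\lambda_l}{\lambda_D}\lesssim D^2.$$

Here we used $\Pi(x,x)\lesssim D$, from Lemma 6, and $2s>d$. The remainder in (16) has expectation $O(1/n)$, so the second claim follows.

(ii) Suppose that the ratio is bounded below. Apply (16) to $Q=P+t\nu$ and let $t\to0$, where $\nu=uP$ with $u$ bounded and $P(u)=0$. We obtain

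$$\|C_\nu\|^2\le K'\sum_{j\le D}\|C_\nu\phi_j\|_{\mathcal H}^2,$$

with $K'$ independent of $u$.

The space $\mathcal H$ consists of the restrictions of functions $h$ with $\int|\widehat h|^2e^{|\xi|^2/2}<\infty$. It contains $f(x)=e^{-0.9|x|^2}$. By the last display, $\nu(f^2)=\langle C_\nu f,f\rangle_{\mathcal H}$ is a bounded linear function of $(C_\nu\phi_j)_{j\le D}$. The Riesz theorem gives $h_1,\dots,h_D\in\mathcal H$ with $\nu(f^2)=\nu(\sum_j\phi_jh_j)$ for all such $\nu$. So $f^2-\sum_j\phi_jh_j$ is constant on $\mathcal X$. All these functions extend to entire functions, so it is constant on $\mathbb C^d$.

Now evaluate at $iy$ with $y\in\mathbb R^d$. Fourier inversion and Cauchy-Schwarz give $|h_j(iy)|=O(e^{|y|^2})$. The equation $\lambda_j\phi_j=\int k(\cdot,x)\phi_j(x)P(dx)$ gives $|\phi_j(iy)|=O(e^{|y|^2/2})$. Thus $f(iy)^2=e^{1.8|y|^2}$ would be $O(e^{1.5|y|^2})$, a contradiction. $\square$

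# References

[1] H. Bahouri, J.-Y. Chemin, and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.

[2] A. Cohen, I. Daubechies, and P. Vial. Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis*, 1:54–81, 1993.

[3] J. Dauxois, A. Pousse, and Y. Romain. Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference. *Journal of Multivariate Analysis*, 12:136–154, 1982.

[4] D. E. Edmunds and H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press, 1996.

[5] L. Garrigue. Some properties of the potential-to-ground state map in quantum mechanics. *Communications in Mathematical Physics*, 386, 2021.

[6] E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

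[7] E. Gobet, M. Hoffmann, and M. Reiß. Nonparametric estimation of scalar diffusions based on low frequency data. *Annals of Statistics*, 32:2223–2253, 2004.

[8] P. Hohenberg and W. Kohn. Inhomogeneous electron gas. *Physical Review*, 136:B864–B871, 1964.

[9] M. Jirak and M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. *Proceedings of the American Mathematical Society*, 148:479–494, 2020.

[10] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

[11] V. Koltchinskii and K. Lounici. Normal approximation and concentration of spectral projectors of sample covariance. *Annals of Statistics*, 45:121–157, 2017.

[12] B. Schölkopf, A. J. Smola, and K.-R. Müller. Nonlinear component analysis as a kernel eigenvalue problem. *Neural Computation*, 10:1299–1319, 1998.

[13] T. Shi, M. Belkin, and B. Yu. Data spectroscopy: learning mixture models using eigenspaces of convolution operators. *Proceedings of the 25th International Conference on Machine Learning*, 2008.

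[14] B. K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, and G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *Journal of Machine Learning Research*, 11:1517–1561, 2010.

[15] B. Stankewitz and M. Wahl. Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning. arXiv:2606.16373, 2026.

[16] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] M. Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 58, 2022.

[19] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[20] Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis-Kahan theorem for statisticians. *Biometrika*, 102:315–323, 2015.

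[21] L. Zwald and G. Blanchard. On the convergence of eigenspaces in kernel principal component analysis. *Advances in Neural Information Processing Systems 18*, 2005.
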